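\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Smooth Latent Dynamics for Chaotic Dissipative Partial Differential Equations Require a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Latent models of dissipative partial differential equations (PDEs), such as the Inertial Manifold Neural Operator, encode the state in a finite-dimensional vector that obeys an autonomous differential equation. We determine how smooth this equation can be. For a generic semilinear parabolic equation, every H\"older continuous encoder with $C^\infty$ latent dynamics is constant on every horseshoe, whatever the latent dimension and even if inertial manifolds exist. Nontrivial $C^k$ latent dynamics in dimension $N$ force a gap of size proportional to $k$ within the first $N+1$ nonpositive Lyapunov exponents. Conversely, one gap of this order in the spectrum of the linear part yields an exact latent model whose encoder and vector field are $C^k$. For generic chaotic equations whose linear part has order $s$ in one space dimension, the least dimension of a $C^k$ latent model is therefore of order $k^{1/(s-1)}$. The obstruction is read off from the periods of periodic orbits.

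\section{Introduction}
The long-time behavior of a dissipative PDE is often said to be that of an ordinary differential equation (ODE). Inertial manifold theory makes this precise. If the linear part has a sufficiently large spectral gap, every solution is tracked exponentially by a solution on a finite-dimensional invariant manifold, and the ODE on that manifold is called the inertial form \cite{FST,Temam}.

Data-driven methods try to learn such an ODE together with its coordinates \cite{LG}. In the Inertial Manifold Neural Operator (IMNO) of Xie and Rowley \cite{XR}, an encoder produces a latent vector, a neural ODE advances it, and a decoder and a residual operator recover the state. The neural ODE is smooth, but the universal approximation theorem of \cite{XR} only provides a continuous target for it. Since the encoder is learned, it is free to select better coordinates than the Fourier modes. This raises a basic question. Is a chaotic dissipative PDE a \emph{smooth} ODE in some finite set of coordinates, and how many coordinates does a given smoothness cost?

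Earlier work addresses the regularity of the manifold. In general an inertial manifold is only $C^{1,\varepsilon}$ \cite{CLS}. Kostianko and Zelik \cite{KZ} proved that, when the gaps are unbounded, one obtains a $C^k$ inertial manifold for each finite $k$ by raising the dimension and modifying the equation away from the attractor; see \cite{NLSY} for the Burgers equation. Their construction does not decide whether the dimension must grow with $k$, or whether $k=\infty$ is attainable. In the other direction, specially constructed equations without gaps have no $C^1$ or Lipschitz inertial manifold \cite{EKZ,KZ2,Romanov}. Those obstructions concern the geometry of the attractor in phase space, which an encoder need not preserve.

We answer the question for generic equations of the abstract form considered in \cite{XR}. Our main result, Theorem~\ref{thm:main}, is a converse to inertial manifold theory: a $C^k$ latent ODE for chaotic dynamics can exist only if there is a gap of size proportional to $k$, and a $C^\infty$ one does not exist at all. The encoder is only assumed to be H\"older continuous and nonconstant, and no decoder is required. Theorem~\ref{thm:upper} shows that a single gap of this order in the linear part suffices. Together they give the optimal latent dimension up to a constant factor (Theorem~\ref{thm:law}).

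The idea of recovering Floquet multipliers from the periods of orbits near a homoclinic orbit comes from work on the marked length spectrum of billiards \cite{BDKL,HKS}. Related ideas are the use of matching periodic data in smooth rigidity \cite{GRH} and the generic roughness of invariant bundles \cite{Hasselblatt}. The new step is an induction in which the multipliers already recovered serve as periodic data for the next ones. It can only be stopped by a gap. Theorem~\ref{thm:upper} uses the smooth foliations of Chow, Lin and Lu \cite{CLL}; foliations were proposed for model reduction near equilibria by Szalai \cite{Szalai}.

Section 2 fixes the setting. Section 3 states the main theorem, and Section 4 the matching construction. Section 5 derives the optimal latent dimension and gives examples. Section 6 concludes, and the two appendices contain the proofs of Theorems~\ref{thm:main} and~\ref{thm:upper}.

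\section{Background}
\subsection{Problem Setting}
Let $H$ be an infinite-dimensional separable real Hilbert space. Let $A$ be positive and self-adjoint with compact inverse and eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Fix $0\le\gamma\le\frac12$ and let $H^{-\gamma}$ be the completion of $H$ in the norm $\|A^{-\gamma}u\|$. We consider
\begin{equation}\label{eq:pde}
\frac{du}{dt}+Au=f(u),\qquad f\in\cF,
\end{equation}
where $\cF$ is the Fr\'echet space of $C^\infty$ maps $H\to H^{-\gamma}$ that are bounded together with each of their derivatives. Concrete equations take this form after the usual cut-off outside an absorbing ball. A subset of $\cF$ is \emph{residual} if it contains a countable intersection of dense open sets.

We use the following standard facts \cite{Henry,Temam}. The solution $S(t)u$ is $C^\infty$ in $(t,u)$ for $t>0$, and there is a global attractor $\mathcal A$. For $t>0$ the derivative $DS(t)$ is compact, and it is injective by backward uniqueness. There is $\kappa=\kappa(f)>0$ with
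\begin{equation}\label{eq:growth}
\|D^jS(t)u\|\le C_je^{j\kappa t},\qquad j\ge1,\ t\ge0.
\end{equation}

\begin{definition}[Latent model]
A \emph{$C^k$ latent model of dimension $N$} for an invariant set $\Lambda\subset H$ consists of a continuous encoder $\cE:\Lambda\to\R^N$ and a $C^k$ vector field $g$ on $\R^N$ such that $h(t)=\cE(S(t)u)$ solves $\dot h=g(h)$ for every $u\in\Lambda$.
\end{definition}

\subsection{Spectral Gaps and Lyapunov Exponents}
Put $L=\sup\|Df\|$. For $\beta>0$ not an eigenvalue of $A$, let $P$ be the spectral projection for the eigenvalues below $\beta$, let $n(\beta)$ be its rank, and let $Q=I-P$. Set $K(t)=e^{-tA}Q$ for $t>0$ and $K(t)=-e^{-tA}P$ for $t<0$. We call $\beta$ \emph{separating} if
\begin{equation}\label{eq:sep}
L\int_{\R}e^{\beta t}\|A^\gamma K(t)\|\,dt<1 .
\end{equation}
This is the Lyapunov--Perron form of the spectral gap condition. Estimating the integral shows that $\beta\in(\lambda_n,\lambda_{n+1})$ is separating whenever
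\begin{equation}\label{eq:gap}
\min\{\beta-\lambda_n,\ \lambda_{n+1}-\beta\}>3L\lambda_{n+1}^\gamma .
\end{equation}

An ergodic measure on $\mathcal A$ has Lyapunov exponents $\chi_1\ge\chi_2\ge\cdots\ge-\infty$, listed with multiplicity \cite{Ruelle}. If $\beta$ is separating, the Lyapunov--Perron contraction shows that the initial data of linearized solutions of size $O(e^{-\beta t})$ form a graph over $QH$. Since \eqref{eq:sep} is an open condition on $\beta$, it follows that
\begin{equation}\label{eq:count}
\#\{j:\chi_j>-\beta\}=n(\beta).
\end{equation}

\subsection{Horseshoes}
Let $\sigma$ be the shift on $\Sigma=\{0,1\}^{\mathbb Z}$.

\begin{definition}[Horseshoe]
A compact invariant set $\Lambda$ is a \emph{horseshoe} if it is a suspension of $(\Sigma,\sigma)$ over a cross-section $\Psi(\Sigma)$, where $\Psi$ is a continuous injection into an affine hyperplane $X\subset H$, the flow is transverse to $X$ along $\Psi(\Sigma)$, and the Poincar\'e map is uniformly hyperbolic on $\Psi(\Sigma)$. Its unstable dimension is denoted by $d_u$.
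\end{definition}

Let $t_n(x)$ be the time of the $n$th return of $\Psi(x)$, negative for $n<0$. By hyperbolicity there is $\alpha>0$, called a \emph{rate} of the horseshoe, such that
\begin{equation}\label{eq:rate}
\|\Psi(x)-\Psi(y)\|\le C\bigl(e^{-\alpha t_n(x)}+e^{\alpha t_{-m}(x)}\bigr)
\quad\text{if } x_i=y_i \text{ for } -m\le i\le n .
\end{equation}
Every ergodic measure on $\Lambda$ has $\chi_{d_u}>\chi_{d_u+1}=0>\chi_{d_u+2}$.

We call $f$ \emph{chaotic} if \eqref{eq:pde} has a horseshoe. A transverse homoclinic orbit to a hyperbolic periodic orbit produces one \cite{HL}, and chaotic nonlinearities form an open subset of $\cF$. This set is nonempty for every $A$, because $f$ can impose any smooth ODE on a bounded region of the first three modes.

\section{Necessity of a Spectral Gap}

\begin{theorem}[Smooth latent dynamics require a gap]\label{thm:main}
For every $A$ and $\gamma$ as above there is a residual set $\mathcal R\subset\cF$ with the following property. Let $f\in\mathcal R$, let $\Lambda$ be a horseshoe of rate $\alpha$, and let $(\cE,g)$ be a latent model of dimension $N$ for $\Lambda$ whose encoder is H\"older continuous with exponent $\theta\in(0,1]$.
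\begin{enumerate}
\item[(a)] If $g$ is $C^\infty$, then $\cE$ is constant on $\Lambda$.
\item[(b)] Suppose that $g$ is $C^k$ with $4\le k<\infty$. Let $\mu$ be an ergodic measure on $\Lambda$, not supported on a periodic orbit, such that $\cE$ is not $\mu$-almost everywhere constant. Then for some $j\in\{d_u+1,\dots,d_u+N\}$ the exponent $\chi_j$ of $\mu$ is finite and
\[
\chi_j-\chi_{j+1}\ \ge\ \frac{\theta\alpha\,(k-1)}{4}.
\]
\end{enumerate}
\end{theorem}

Appendix A contains the proof. The mechanism is as follows. Consider orbits that wind $m$ times around a periodic orbit with multipliers $\nu_1,\nu_2,\dots$. Their periods have an asymptotic expansion in $m$ which generically contains $\nu_j^m$ for every stable multiplier. A latent model must reproduce these periods. If it is $C^k$, its own expansion is valid to an exponential order proportional to $k$, and it involves only products of its own multipliers. Hence it must contain the leading stable multipliers of the PDE. The logarithm of the product of the stable multipliers up to $\nu_J$ is then a second quantity that the model must reproduce, and its expansion contains $(\nu_{J+1}/\nu_J)^m$. The model therefore contains $\nu_{J+1}$ as well, unless this \emph{ratio} is too small to be seen.

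\begin{remark}
The encoder need not be injective. Thus part (a) also excludes part of the chaotic dynamics from being described by a smooth ODE: on a horseshoe, no nonconstant finite family of H\"older observables satisfies a closed $C^\infty$ system.
\end{remark}

\begin{remark}
Suppose that $\mathcal A$ lies in a $C^k$ graph $\{p+\Phi(p):p\in P_NH\}$ over the first $N$ modes. Then $\cE=P_N$ and $g(p)=-Ap+P_Nf(p+\Phi(p))$ form a $C^k$ latent model. Hence, for chaotic $f\in\mathcal R$, no modification of the equation away from $\mathcal A$ has a $C^\infty$ inertial manifold of this form. The theorem of \cite{KZ} does not extend to $k=\infty$.
\end{remark}

\section{Smooth Latent Dynamics from a Spectral Gap}
The usual inertial form inherits the low regularity of the manifold. This can be avoided by using the stable leaves as latent states, with coordinates given by their intersections with $PH$. The loss of regularity is then confined to the decoder.

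\begin{theorem}[A gap gives smooth latent dynamics]\label{thm:upper}
Let $f\in\cF$ and $k\ge1$. Suppose that every number in $[\beta-(k+2)\kappa,\beta]$ is separating, and put $N=n(\beta)$. Then there are a $C^{k+1}$ encoder $\cE:H\to\R^N$, a $C^k$ vector field on $\R^N$ with a complete flow $\phi_t$, and a locally Lipschitz decoder $\cD:\R^N\to H$ such that $\cE\circ\cD=\mathrm{id}$ and
\[
\cE(S(t)u)=\phi_t(\cE(u)),\qquad
\|S(t)u-\cD(\phi_t(\cE(u)))\|\le C(u)e^{-\beta t}
\]
for all $u\in H$ and $t\ge0$. Moreover, $\cD\circ\cE=\mathrm{id}$ on $\mathcal A$.
\end{theorem}

The proof is given in Appendix B. In the terminology of \cite{XR}, $\cD\circ\cE$ is the asymptotic phase map, and the second formula bounds the residual.

\section{The Optimal Latent Dimension}
Let $N_k(f)$ be the least dimension of a $C^k$ latent model for $\mathcal A$ with an injective Lipschitz encoder.

\begin{theorem}[Dimension versus smoothness]\label{thm:law}
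Suppose that the distinct eigenvalues $\bar\lambda_1<\bar\lambda_2<\cdots$ of $A$ have bounded multiplicities and satisfy $\bar\lambda_{i+1}-\bar\lambda_i\asymp i^{s-1}$, where $s(1-\gamma)>1$. For every chaotic $f\in\mathcal R$ there are $c,C>0$ such that
\[
c\,k^{1/(s-1)}\le N_k(f)\le C\,k^{1/(s-1)},\qquad k\ge4 .
\]
The upper bound holds for every $f\in\cF$. The lower bound holds in the form $N\ge c(\theta k)^{1/(s-1)}$ for every $C^k$ latent model whose encoder is $\theta$-H\"older and nonconstant on a given horseshoe.
\end{theorem}

\begin{proof}
We have $\bar\lambda_i^\gamma\asymp i^{s\gamma}=o(i^{s-1})$. By \eqref{eq:gap}, the middle third of $(\bar\lambda_i,\bar\lambda_{i+1})$ consists of separating numbers for all large $i$. Its length exceeds $(k+2)\kappa$ for some $i\le Ck^{1/(s-1)}$, so Theorem~\ref{thm:upper} gives the upper bound.

Take an ergodic measure of full support on the horseshoe. By \eqref{eq:count}, all its exponents are finite, and for large $j$ the number $-\chi_j$ lies between the midpoints of the two gaps adjacent to $\lambda_j$. Hence $\chi_j-\chi_{j+1}\le Cj^{s-1}$ for all $j$. Theorem~\ref{thm:main}(b) gives $C(d_u+N)^{s-1}\ge\theta\alpha(k-1)/4$.
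\end{proof}

\subsection{Reaction--Diffusion Systems}
Systems $u_t=u_{xx}+R(x,u)$ on the circle have $H=H^1$, $A=1-\partial_x^2$, $\gamma=0$ and $s=2$. Every smooth dissipative system of this kind has a $C^k$ latent model of dimension $O(k)$. Linear growth is optimal in the class \eqref{eq:pde} with this linear part.

\subsection{Kuramoto--Sivashinsky Equation}
Take $A=(\partial_x^2+\frac12)^2+1$ on periodic $H^1$ functions of mean zero, and cut off $f(u)=\frac54u-uu_x$. Then $\gamma=\frac14$ and $s=4$. The Kuramoto--Sivashinsky equation thus has exact $C^k$ latent models of dimension $O(k^{1/3})$. For any period at which it has a horseshoe, the exponent $\frac13$ is optimal for its generic small perturbations in $\cF$.

\subsection{Equations with Bounded Gaps}
Let $A=\varepsilon-\Delta$ act on $\R^3$-valued functions on $(\R/2\pi\mathbb Z)^3$, and let $\gamma=0$. A slow chaotic ODE for the spatial mean gives a chaotic $f$ with $L=O(\varepsilon)$. So for small $\varepsilon$ there is a nonempty open set of chaotic $f$ with $L<\frac16$. For these, every number $\varepsilon+j+\frac12$, $j=0,1,\dots$, is separating, and there are inertial manifolds of arbitrarily large dimension.

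Consecutive sums of three squares differ by at most $3$, so \eqref{eq:count} gives $\chi_j-\chi_{j+1}\le4$ for $j>d_u$. If $f\in\mathcal R$ and $\theta\alpha(k-1)>16$ with $k\ge4$, the horseshoe therefore has no $C^k$ latent model with a nonconstant $\theta$-H\"older encoder in \emph{any} dimension.

\section{Conclusion}
For a generic chaotic equation of the form \eqref{eq:pde}, no H\"older coordinates turn the chaotic dynamics into a smooth finite-dimensional ODE. Each finite degree of smoothness requires a gap of proportional size, and such a gap in the linear part is sufficient. The spectral gap, which enters inertial manifold theory as a sufficient condition, is thus also a constraint on every exact latent description.

The results have two limitations. First, genericity refers to the abstract class $\cF$, which contains nonlocal nonlinearities. We do not prove the lower bound for the unperturbed Kuramoto--Sivashinsky or Navier--Stokes equations. For a specific equation, it would follow from conditions (G1)--(G3) of Lemma~\ref{lem:generic}. Second, the theorems concern exact latent models. Converting them into bounds on the size of approximate ones remains open.

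\newpage
\section*{Appendix}

\subsection*{A. Proof of the Necessity of a Gap}
Section A.1 introduces a framework that contains both the PDE and its latent model. Section A.2 proves five lemmas, and Section A.3 deduces Theorem~\ref{thm:main}.

\subsubsection*{A.1 Basic settings and properties}

\paragraph{Coded systems.}
A \emph{coded system} of class $C^k$ and rate $\alpha$ in a Hilbert space $X$ consists of a map $\Psi:\Sigma\to X$, a finite partition of $\Sigma$ into cylinders, and, near the image of each cylinder, a $C^k$ map $F$ into $X$ and a $C^k$ function $\tau>0$. We require that $\Psi\circ\sigma=F\circ\Psi$, that $DF$ is compact and injective along $\Psi(\Sigma)$, and that \eqref{eq:rate} holds for the Birkhoff sums $t_n$ of $\tau$. The map $\Psi$ need not be injective, since the itinerary selects the branch of $F$ and $\tau$. A horseshoe, with its Poincar\'e map and return time, is a coded system of class $C^\infty$.

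Two different words of equal length $l$ generate a \emph{subsystem}: restrict $\Psi$ to their concatenations and replace $F,\tau$ by $F^l,t_l$. This is a coded system of the same class and rate. Lyapunov exponents are measured per unit of the time $t_n$.

A coded system is \emph{split} if there is a H\"older continuous invariant splitting $X=V_1(x)\oplus\cdots\oplus V_{r+1}(x)$, with $V_1,\dots,V_r$ finite-dimensional, such that
\begin{equation}\label{eq:split}
C^{-1}e^{(b_i-\epsilon)t_n(x)}\|v\|\le\|DF^nv\|\le Ce^{(b_i+\epsilon)t_n(x)}\|v\|,
\qquad v\in V_i(x),\ n\ge0 .
\end{equation}
Here $b_1>\cdots>b_{r+1}$, $b_{r+1}<0$, $0<\epsilon<\alpha/2$, and distinct elements of $\{0,b_1,\dots,b_{r+1}\}$ are at least $4\epsilon$ apart. For $i=r+1$ only the upper bound is required, and in finite dimension we take $V_{r+1}=0$. Subsystems of a split system are split. We write $X^u,X^c,X^s$ for the sums of the $V_i$ with $b_i>0$, $b_i=0$, $b_i<0$.

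\paragraph{Periodic data.}
For a finite word $q$, let $T(q)=t_{|q|}(q^\infty)$ be its period. Its \emph{multipliers} are the nonzero eigenvalues of $DF^{|q|}$ at $\Psi(q^\infty)$, counted with multiplicity. A \emph{monomial} is a product of integer powers of multipliers, and its degree is the sum of the absolute values of the powers. In a split system put
\[
\ell_i(q)=\log\bigl|\det DF^{|q|}|_{V_1\oplus\cdots\oplus V_i}\bigr|,\qquad 1\le i\le r .
\]
Each $\ell\in\{T,\ell_1,\dots,\ell_r\}$ is the Birkhoff sum of a H\"older function on $\Sigma$. Hence, for words $q\ne w$ of equal length, the limit
\begin{equation}\label{eq:Delta}
\Delta_m(\ell)=\lim_{m'\to\infty}\bigl[\ell(wq^mwq^{m'})-(m+m')\ell(q)\bigr]
\end{equation}
exists. It is linear in $\ell$ and depends only on the values of $\ell$ on words.

\paragraph{Expansions.}
Let $0<\rho<1$. A sequence $v_n$ in a (complexified) Banach space has an \emph{expansion of order $\rho$} if
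\[
v_n=\sum_{|\omega|>\rho}P_\omega(n)\,\omega^n+O(\rho_1^n)\qquad\text{for every }\rho_1>\rho,
\]
with finitely many nonzero polynomials $P_\omega$. The numbers $\omega$ that occur are the \emph{bases}. The coefficients $[v]_\omega:=P_\omega$ are unique. An equivalent condition is that $\hat v(z)=\sum v_nz^n$ extends meromorphically to $|z|<1/\rho$ with finitely many poles, which are the points $1/\omega$.

A \emph{double expansion of order $\rho$} is a finite sum
\[
v_{n,n'}=\sum_{|\omega\omega'|>\rho}P_{\omega,\omega'}(n,n')\,\omega^n(\omega')^{n'}+O(\rho_1^n),
\]
valid for every $\rho_1>\rho$ as $n\to\infty$ with $n'-n$ fixed. Its coefficients are also unique. Indeed, for $n'=n+c$ the coefficient of $\zeta^n$ is $\sum_{\omega\omega'=\zeta}P_{\omega,\omega'}(n,n+c)(\omega')^c$, and varying $c$ separates the terms.

\subsubsection*{A.2 Preliminary lemmas}
The first lemma is a version of Katok's horseshoe construction \cite{Katok}.

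\begin{lemma}[Split subsystems]\label{lem:split}
Consider a coded system of class $C^2$, a nonatomic ergodic measure $\mu$ on $\Sigma$, and an open set $U$ with $\mu(U)>0$. Let $b_1>\cdots>b_r>-\infty$ be the first $r$ distinct exponents of $\mu$, and let $b_{r+1}<\min\{b_r,0\}$ be a real upper bound for the others. For every small $\epsilon>0$ there is a subsystem contained in $U$ that is split with these constants, where $\dim V_i$ is the multiplicity of $b_i$ for $i\le r$.
\end{lemma}

\begin{proof}
For any $\epsilon'>0$, the multiplicative ergodic theorem gives a measurable invariant splitting and Lyapunov norms in which one step of the cocycle satisfies \eqref{eq:split} with $C=1$ and with $\epsilon'$ in place of $\epsilon$. These norms are comparable to the original one up to a factor $\Gamma(x)$ with $\Gamma(\sigma^{\pm1}x)\le e^{\epsilon'}\Gamma(x)$; see \cite{LY}. By Lusin's theorem, choose a compact set $Y_0\subset U$ of positive measure on which $\Gamma$ is bounded and the splitting and norms are continuous. Let $Y$ be a positive-measure intersection of $Y_0$ with a cylinder on $[-m,m]$. For large $m$ this cylinder lies in $U$.

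The return times to $Y$ cut the future of almost every $x\in Y$ into words. If all these words commuted, they would be powers of one word and the future of $x$ would be periodic. Since $\mu$ is nonatomic and ergodic, there are therefore two return words $v,w$ with $vw\ne wv$. Take the subsystem generated by $vw$ and $wv$.

An orbit of this subsystem follows segments $x,\dots,\sigma^nx$ with both ends in $Y$, and it agrees with $x$ on $[-m,n+m]$. At step $i$, the two values of $(DF,\tau)$ differ by at most $Ce^{-c(m+\min\{i,n-i\})}$, where $c>0$ depends only on the coded system. Meanwhile $\Gamma(\sigma^ix)\le Ce^{\epsilon'\min\{i,n-i\}}$. If $\epsilon'$ is small and $m$ is large, the differences are thus uniformly small in the Lyapunov norms. The changes of splitting and norm at the junctions are small as well. Robustness of exponential dichotomies \cite[Section 7.6]{Henry} gives an invariant splitting with \eqref{eq:split}. It is a dominated splitting of a H\"older cocycle, and hence H\"older continuous.
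\end{proof}

\begin{lemma}[Expansions of recursions]\label{lem:rec}
Let $v_n\to v_\infty$ and $c_n\to c_\infty$ with errors $O(\delta^n)$, where $\delta<1$. Suppose that $c_n$ has an expansion of order $\rho$ with bases in a multiplicative monoid $\Omega$. Let $\cG$ be $C^p$ near $(v_\infty,c_\infty)$, where $p\ge2$ and $\delta^p\le\rho$.
\begin{enumerate}
\item[(a)] The sequence $\cG(v_\infty,c_n)$ has an expansion of order $\rho$ with bases in $\Omega$.
\item[(b)] Suppose that $v_{n+1}=\cG(v_n,c_n)$ and that a power of $\mathcal T=\partial_v\cG(v_\infty,c_\infty)$ is compact. Then $v_n$ has an expansion of order $\rho$. Its bases lie in the monoid generated by $\Omega$ and the eigenvalues of $\mathcal T$ of modulus at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Taylor's formula. For (b), move the limits to zero and write $v_{n+1}=\mathcal Tv_n+h_n$. Up to $O(\delta^{pn})$, the term $h_n$ is a linear function of $c_n$ plus a polynomial in $(v_n,c_n)$ with no terms of degree below two. So if $v_n$ has an expansion of order $\max\{\delta^j,\rho\}$, then $h_n$ has one of order $\max\{\delta^{j+1},\rho\}$. The identity
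\[
\hat v(z)=(I-z\mathcal T)^{-1}\bigl(v_0+z\hat h(z)\bigr)
\]
transfers this order to $v_n$, because the resolvent is meromorphic on $\mathbb C$. The case $j=1$ is trivial, and induction completes the proof. Bases of modulus above $\delta$ cannot occur since $v_n=O(\delta^n)$.
\end{proof}

The next lemma applies to both the PDE and the latent model. It allows neutral directions, and its order of accuracy does not depend on the exponents $b_i$.

\begin{lemma}[Expansion of periodic data]\label{lem:exp}
Consider a split coded system of class $C^k$, $4\le k<\infty$, and rate $\alpha$. Let $q\ne w$ have equal length and let $\ell\in\{T,\ell_1,\dots,\ell_r\}$. Then $\Delta_{n+n'}(\ell)$ has a double expansion of order $\exp(-\lfloor k/2\rfloor\alpha T(q))$. If $\dim X<\infty$, all its bases are monomials in the multipliers of $q$, of degree bounded independently of $q$ and $w$.
\end{lemma}

\begin{proof}
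Put $p=\lfloor k/2\rfloor$, $T=T(q)$, $\delta=e^{-\alpha T}$ and $\rho=\delta^p$. Move $\Psi(q^\infty)$ to $0$. In this proof $F$ and $\tau$ denote the return map and return time along the whole word $q$, and $X^u,X^c,X^s$ are taken at $0$. Let $M=DF(0)$, with restrictions $M_u,M_s,M_{cu},M_{cs}$.

\medskip\noindent
\textbf{Step 1: A formula for $\Delta$.}
The number $\ell(q)$ is the logarithm of the modulus of the dominant eigenvalue of a $C^{k-1}$ linear cocycle. This cocycle is $e^\tau$ if $\ell=T$, and $\bigwedge^JDF$ with $J=\dim(V_1\oplus\cdots\oplus V_i)$ if $\ell=\ell_i$. Divide the cocycle along $q$ by this eigenvalue and call the result $B$. Then $B_0=B(0)$ has the simple eigenvalue $1$, with right and left eigenvectors $\mathbf e,\mathbf e^*$ satisfying $\langle\mathbf e^*,\mathbf e\rangle=1$. The rest of its spectrum lies in the open unit disc.

Let $W^u$ and $W^s$ be the local strong invariant manifolds tangent to $X^u$ and $X^s$. They are $C^k$ and consist of the points whose backward, respectively forward, orbits stay near $0$ and are $O(e^{-2\epsilon Tn})$ \cite{HPS}. Define
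\[
\xi^+(x)=\lim_{j\to\infty}B(F^{-1}x)\cdots B(F^{-j}x)\mathbf e\ \text{ on }W^u,\qquad
\xi^-(x)=\lim_{j\to\infty}B(x)^*\cdots B(F^jx)^*\mathbf e^*\ \text{ on }W^s .
\]
The limits exist in $C^{k-1}$, because the factors converge exponentially in $C^{k-1}$ to the power-bounded operators $B_0$ and $B_0^*$.

On the homoclinic orbit $q^\infty wq^\infty$, let $a_n^+$ be the point $n$ periods after $w$ and $a_n^-$ the point $n$ periods before $w$. Push $(W^u,\xi^+)$ forward along this orbit to a disc $D_n^+$ through $a_n^+$. Pull $(W^s,\xi^-)$ back to a disc $D_n^-$ through $a_n^-$. By \eqref{eq:split}, these discs are tangent there to the unstable and stable bundles. Similarly, $\xi^+$ spans the dominant line of the cocycle, and $\xi^-$ annihilates its invariant complement.

Let $z$ be the point with past $q^\infty wq^n$ and future $q^{n'}wq^\infty$. By \eqref{eq:rate}, its backward orbit is exponentially close to that of $a_n^+$ and its forward orbit to that of $a_{n'}^-$. Since $\alpha>2\epsilon$, we have $z\in D_n^+\cap D_{n'}^-$ for large $n,n'$. Moreover,
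\begin{equation}\label{eq:pair}
\Delta_{n+n'}(\ell)=\log|\langle\xi^-(z),\xi^+(z)\rangle| .
\end{equation}
To see this, write the bracket in \eqref{eq:Delta} as the sum of the logarithmic growth factors of the normalized cocycle on its dominant line. By H\"older continuity, it converges to the corresponding sum along the whole orbit of $z$. Along that orbit $\xi^+$ tends to $\mathbf e$ in the past and to $\langle\xi^-(z),\xi^+(z)\rangle\mathbf e$ in the future, which gives \eqref{eq:pair}.

\medskip\noindent
\textbf{Step 2: Expanding the jets.}
For large $n$, parametrize the discs by
\[
z_n^\pm(y)=a_n^\pm+y+\varphi_n^\pm(y),\qquad \varphi_n^\pm(0)=0,
\]
where $\varphi_n^+$ maps $X^u$ to $X^c\oplus X^s$ and $\varphi_n^-$ maps $X^s$ to $X^c\oplus X^u$. Put $\xi_n^\pm=\xi^\pm\circ z_n^\pm$. Invariance gives
\begin{equation}\label{eq:rec}
\begin{aligned}
F\circ z_n^+&=z_{n+1}^+\circ\psi_n^+, &\qquad \xi_{n+1}^+\circ\psi_n^+&=B(z_n^+)\,\xi_n^+,\\
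F\circ z_{n+1}^-&=z_n^-\circ\psi_n^-, &\qquad \xi_{n+1}^-&=B(z_{n+1}^-)^*\,\xi_n^-\circ\psi_n^- .
\end{aligned}
\end{equation}
Here $\psi_n^+$ and $\psi_n^-$ are determined by the $X^u$ and $X^s$ components of the equations on the left. In the limit $n\to\infty$, the leading action of these recursions on a Taylor coefficient $P$ of degree $j$ is
\begin{equation}\label{eq:diag}
\begin{aligned}
\varphi^+&:\ P\mapsto M_{cs}\,P\circ M_u^{-1}, &\qquad \varphi^-&:\ P\mapsto M_{cu}^{-1}\,P\circ M_s &\quad&(j\ge1),\\
\xi^+&:\ P\mapsto B_0\,P\circ M_u^{-1}, &\qquad \xi^-&:\ P\mapsto B_0^*\,P\circ M_s &&(j\ge0).
\end{aligned}
\end{equation}
These operators are compact, and for $j\ge1$ their spectral radii are less than one. The graph transform estimates \cite{HPS} therefore show that $\varphi_n^\pm$ and $\xi_n^\pm$ are defined and bounded in $C^{k-1}$ on a fixed ball. By H\"older continuity of the splitting, $D\varphi_n^\pm(0)\to0$, and $\xi_n^+(0),\xi_n^-(0)$ converge exponentially to nonzero multiples of $\mathbf e,\mathbf e^*$. Induction on the degree now shows that the $(p-1)$-jets $\mathcal J_n^\pm$ of $(\varphi_n^\pm,\xi_n^\pm)$ at $0$ converge exponentially.

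Since $a_n^\pm=O(\delta^n)$, Lemma~\ref{lem:rec}(b), applied to $F|_{W^s}$ and $(F|_{W^u})^{-1}$, gives expansions of order $\rho$ for $a_n^\pm$. The $(p-1)$-jets of $F$ and $B$ are $C^{k-p}$ functions of the base point, and $k-p\ge p$. By Lemma~\ref{lem:rec}(a), their values at $a_n^\pm$ have expansions of order $\rho$.

By \eqref{eq:rec}, $\mathcal J_{n+1}^\pm$ is an \emph{analytic} function of $\mathcal J_n^\pm$ and of these jets of $F$ and $B$. For the minus sign this uses the implicit function theorem and the invertibility of $M_{cu}$. Its derivative in $\mathcal J^\pm$ at the limit is block triangular, with diagonal blocks \eqref{eq:diag}. Because the recursion is analytic, Lemma~\ref{lem:rec}(b) applies however slow the exponential convergence is. Thus $\mathcal J_n^\pm$ have expansions of order $\rho$. Their bases are products of the following generators: the eigenvalues of $M_s$, of $M_u^{-1}$, and of the operators \eqref{eq:diag}.

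\medskip\noindent
\textbf{Step 3: Matching the discs.}
Write $z=z_n^+(y^u)=z_{n'}^-(y^s)$, with $n'-n$ fixed. By \eqref{eq:rate}, $y^u,y^s=O(\delta^n)$. Project this equation to $X^u\oplus X^s$ and replace $\varphi^\pm$ by their Taylor polynomials of degree $p-1$, making an error $O(\rho^n)$. The limiting derivative in $(y^u,y^s)$ is invertible. Hence, up to $O(\rho^n)$, the pair $(y^u,y^s)$ is an analytic function of $a_n^+$, $a_{n'}^-$ and the jets of $\varphi_n^+,\varphi_{n'}^-$.

Substitute this into \eqref{eq:pair} and truncate $\xi^\pm$ in the same way. Up to $O(\rho^n)$, we find that $\Delta_{n+n'}$ is an analytic function of $(a_n^+,\mathcal J_n^+,a_{n'}^-,\mathcal J_{n'}^-)$. Taylor's formula gives the double expansion.

Finally, let $\dim X<\infty$. Every generator is a monomial of degree at most $k+2\dim X$. By \eqref{eq:split}, every generator other than $1$ has modulus at most $e^{-\epsilon T}$. A base of modulus greater than $\rho$ is therefore a product of at most $p\alpha/\epsilon$ of them.
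\end{proof}

We now turn to the PDE. Fix a countable dense family of affine hyperplanes. Every horseshoe can be coded, with the same rate, using one of them. Consider a hyperbolic periodic orbit crossing such a hyperplane transversally, together with a transverse homoclinic orbit. The objects in the proof of Lemma~\ref{lem:exp} are defined for these data, with $X^c=0$ and $k$ arbitrary. For the cocycle $B=e^{\tau-T}$ put
\[
\eta_n=D\log\xi_n^-(0)\in(X^s)^* .
\]
List the multipliers $\nu_1,\nu_2,\dots$ by decreasing modulus, the first $d_u$ being unstable. Call $J>d_u$ \emph{admissible} if $|\nu_J|>|\nu_{J+1}|$ and, for $\bigwedge^JDF$, the limits of $\xi_n^\pm(0)$ are nonzero. This is an open condition. It holds whenever $J=\dim(V_1\oplus\cdots\oplus V_i)>d_u$ in a split system.

Suppose that the multipliers are \emph{independent}, meaning that no nontrivial monomial equals $1$. Let $\Omega_0$ be the monoid generated by the $\nu_j^{-1}$ with $j\le d_u$ and the $\nu_j$ with $j>d_u$. Let $\Omega_J$ be generated by $\Omega_0$ and the ratios $\nu_j/\nu_i$ with $i\le J<j$. We record three facts.
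\begin{enumerate}
\item[(F1)] The bases of $a_n^\pm$ and of the jets of $\varphi_n^\pm$ lie in $\Omega_0$. For the minus sign, every base other than $1$ has a factor $\nu_j^{-1}$ with $j\le d_u$.
\item[(F2)] The bases of the jets of $\xi_n^\pm$ lie in $\Omega_0$ for the cocycles $e^\tau$ and $\bigwedge^{d_u}DF$, and in $\Omega_J$ for $\bigwedge^JDF$.
\item[(F3)] For $j>d_u$, the number $\nu_j$ is not a product of two nontrivial elements of $\Omega_0$. For $d_u<i\le J<j$, the ratio $\nu_j/\nu_i$ is not in $\Omega_0$ and is not a product of two nontrivial elements of $\Omega_J$.
\end{enumerate}
The first two follow from \eqref{eq:diag}. For the last assertion, write $\nu_j/\nu_i$ as a product of generators. The negative power of $\nu_i$ requires a factor $\nu_{j'}/\nu_i$. No generator contains a negative power of a multiplier of index above $J$, so $j'=j$ and no other ratio occurs. The remaining factors have modulus less than one and product $1$, so there are none.

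\begin{lemma}[Generic conditions]\label{lem:generic}
There is a residual set $\mathcal R\subset\cF$ such that, for $f\in\mathcal R$, all data as above have the following properties.
\begin{enumerate}
\item[(G1)] There are infinitely many multipliers, and they are independent.
\item[(G2)] For every $j>d_u$, the coefficients $[a^+]_{\nu_j}$ and $[\eta]_{\nu_j}$ are nonzero.
\item[(G3)] For admissible $J$ and $d_u<i\le J<j$, both coefficients $[\xi^\pm(0)]_{\nu_j/\nu_i}$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions pass from the primitive return map to its iterates. Hyperbolic periodic orbits and transverse homoclinic orbits persist and are locally unique. Since $H$ is separable, they lie on countably many continuous branches, each defined on an open subset of $\cF$. It suffices to treat one branch.

\medskip\noindent
\textbf{Step 1: Two perturbations.}
Let $u(t)$, $0\le t\le t_1$, be a short arc of one of the two orbits, starting on the section, and put $U(t)=DS(t)(u(0))$. Choose a linear functional that increases along the arc. Its level sets define a smooth function $t(u)$ near the arc with $t(u(s))=s$. Let $\zeta(t)$ be a smooth function of integral one supported in $(0,t_1)$. Let $\varrho$ be a smooth cut-off on $H$ that equals one near $u(\operatorname{supp}\zeta)$ and whose support meets the two orbits only in this arc.

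Take finitely many solutions $v_a(t)$ of the linearized equation, and solutions $l_a(t)$ of its adjoint on $[0,t_1]$ with $\langle l_a,\dot u\rangle=0$. Add to $f$ the term
\[
\varrho(u)\,\zeta(t)\sum_av_a(t)\,\langle l_a(t),u-u(t)\rangle,\qquad t=t(u).
\]
The orbits are unchanged. Writing a solution of the new linearized equation as $U(t)y(t)$ gives $\dot y=\zeta Ry$, where $R=\sum_av_a(0)\otimes l_a(0)$. Thus
\begin{equation}\label{eq:kick}
U(t_1)\quad\text{is replaced by}\quad U(t_1)e^{R}.
\end{equation}
The added term is linear in $R$. The vectors $v_a(0)$ are arbitrary. Since $U(t_1)$ is injective, the functionals $l_a(0)$ range over a dense subspace of the annihilator of $\dot u(0)$. Passing to the quotient by $\dot u$ gives the same formula for $DF$. The choice $R=\dot u(0)\otimes l$ leaves $DF$ unchanged and replaces $D\tau$ by $D\tau-l$.

We can also redirect the orbit to any nearby solution $\tilde u$. Put $v=(1-Z)u+Z\tilde u$ with $Z(t)=\int_0^t\zeta$. The defect $\dot v+Av-f(v)$ is a smooth $H^{-\gamma}$-valued function with compact support in $(0,t_1)$. Extend it off the curve $v$ by a time function and a cut-off as above, and add it to $f$. Then $v$ is a solution, and the perturbation tends to zero in $\cF$ as $\tilde u(0)\to u(0)$.

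\medskip\noindent
\textbf{Step 2: Condition (G1).}
Having at least $n$ multipliers is an open condition. Suppose that there are only finitely many, and let $V'$ be the spectral subspace of $M$ for $\{0\}$. Choose $0\ne v\in V'$ and an allowed functional $l$ with $l(Mv)\ne0$. By \eqref{eq:kick} we may replace $M$ by $M(I+c\,v\otimes l)$ for small real $c$. The old multipliers persist, and $1/z$ is a new one if
\[
c\,z\,l\bigl((I-zM)^{-1}Mv\bigr)=1,
\]
where the resolvent is taken on $V'$. The function multiplying $c$ is entire and nonconstant. By Picard's theorem there is a solution for every $c\ne0$, with at most one exception. Hence having at least $n$ multipliers is also a dense condition.

Next let $V$ be the spectral subspace for the multipliers outside a small circle that avoids the spectrum. Taking $v_a(0)\in V$ in \eqref{eq:kick}, we can keep $V$ invariant and replace $M|_V$ by any nearby matrix. Real matrices with independent eigenvalues are dense. So it is a dense condition that the multipliers of modulus at least $1/n$ satisfy no relation of degree at most $n$. This condition is open as well. Intersecting over $n$ gives (G1).

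\medskip\noindent
\textbf{Step 3: Conditions (G2) and (G3).}
By \eqref{eq:rec}, each sequence in the following table is an orbit $v_n$ of a smooth map $\cG$, and it converges to an attracting fixed point. In the table $\nu_u$ and $\nu_s$ range over the unstable and stable multipliers.
\[
\begin{array}{c|c|c}
v_n & \text{nonzero eigenvalues of } D\cG & \omega\\ \hline
a_n^+\in W^s & \nu_s & \nu_j\\
(a_n^-,\,D\varphi_n^-(0),\,\eta_n) & \nu_u^{-1},\ \nu_s/\nu_u,\ \nu_s & \nu_j\\
(a_n^+,\,\R\xi_n^+(0)) & \nu_s,\ \text{those of $B_0$ other than }1 & \nu_j/\nu_i\\
(a_n^-,\,\R\xi_n^-(0)) & \nu_u^{-1},\ \text{those of $B_0$ other than }1 & \nu_j/\nu_i
\end{array}
\]
Under (G1), by (F3), $\omega$ is a simple eigenvalue of $D\cG$ and is not a product of two or more eigenvalues. This is an open condition on $f$, and we work on the open set where it holds (and where $J$ is admissible, for the last two rows).

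There is then a smooth local eigenfunction $\Theta$ with $\Theta\circ\cG=\omega\Theta$, whose derivative at the fixed point is a left eigenvector (compare \cite{KR}). Indeed, the homological equations give a polynomial $\Theta_0$ that solves this identity to high order, and $\Theta=\lim\omega^{-n}\Theta_0\circ\cG^n$. The construction is locally continuous in $f$. Taking the coefficient of $\omega^n$ in $v_{n+1}=\cG(v_n)$ shows that $[v]_\omega$ is a constant multiple of the right eigenvector, which lies in the last component of $v_n$. Taking it in $\Theta(v_n)$ shows that this multiple is $\omega^{-n}\Theta(v_n)$. The required condition is therefore $\Theta(v_n)\ne0$ for large $n$. It is open.

For density, perturb on an arc starting at $a_n^\pm$ with $n$ large. This changes neither the germ of $\cG$ at the fixed point nor its later action on the sequence. In the first row, redirect the orbit to a nearby point of $W^s$ where $\Theta\ne0$. For the other rows, let $e_j,e_j^*$ be right and left eigenvectors of $M$. At the fixed point, the operators
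\[
R=\dot u\otimes e_j^*,\qquad R=e_j\otimes e_i^*,\qquad R=e_i\otimes e_j^*,
\]
respectively, move the last component in the direction of the eigenvector for $\omega$. So $\Theta$ has nonzero derivative along the real or the imaginary part of $R$. This remains true at $v_n$ for large $n$, and after approximation by operators allowed in \eqref{eq:kick}. An arbitrarily small perturbation thus makes $\Theta(v_n)\ne0$.
\end{proof}

\begin{lemma}[Periodic data detect the multipliers]\label{lem:detect}
Let $f\in\mathcal R$. Consider a split subsystem of a horseshoe, with $X^u=V_1\oplus\cdots\oplus V_{r_0}$, and words $q\ne w$ of equal length. Take the double expansions to sufficiently high accuracy.
\begin{enumerate}
\item[(a)] For every stable multiplier $\nu_j$ of $q$, the coefficient of $\Delta_{n+n'}(T)$ at $(\nu_j,\nu_j)$ is nonzero.
\item[(b)] Let $r_0<m\le r$, $J=\dim(V_1\oplus\cdots\oplus V_m)$ and $\omega=\nu_j/\nu_i$ with $d_u<i\le J<j$. Then the coefficient of $\Delta_{n+n'}(\ell_m-\ell_{r_0})$ at $(\omega,\omega)$ is nonzero.
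\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $y^u,y^s$ from Step 3 of Lemma~\ref{lem:exp}. By (F1), each term in their double expansions has a pair of bases in $\Omega_0^2\setminus\{(1,1)\}$. Its second base is either $1$ or has an unstable factor.

(a) Here \eqref{eq:pair} reads $\Delta_{n+n'}(T)=\log\xi_n^+(y^u)+\log\xi_{n'}^-(y^s)$. In the first summand the second bases come only from $y^u$, so none equals $\nu_j$. Expand the second summand in powers of $y^s$. In a term with bases $(\nu_j,\nu_j)$, every factor from $y^s$ must have second base $1$, and hence a nontrivial first base. By (F3) there is exactly one such factor. So only the linear term $\eta_{n'}(y^s)$ contributes.

The terms of $y^s$ with second base $1$ are obtained by replacing $D_{n'}^-$ by its limit $W^s$. This replaces $z$ by $a_n^+$. The coefficient is therefore $\langle[\eta]_{\nu_j},[a^+]_{\nu_j}\rangle$. By (G2) and Step 3 of Lemma~\ref{lem:generic}, it pairs nonzero left and right eigenvectors of a simple eigenvalue, so it is nonzero.

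(b) By (F2) and (F3), $\Delta(\ell_{r_0})$ has no base $\omega$. In $\Delta(\ell_m)$, by (F3), no term containing a factor from $y^u$ or $y^s$ has bases $(\omega,\omega)$. We may therefore replace \eqref{eq:pair} by $\log|\langle\xi_{n'}^-(0),\xi_n^+(0)\rangle|$. Normalize the two limits to $\mathbf e^*$ and $\mathbf e$. The coefficients $[\xi^+(0)]_\omega$ and $[\xi^-(0)]_\omega$ are eigenvectors of $B_0$ and $B_0^*$ for the simple eigenvalue $\omega\ne1$. They annihilate $\mathbf e^*$ and $\mathbf e$, so the higher terms of the logarithm contribute nothing. The coefficient is $\langle[\xi^-(0)]_\omega,[\xi^+(0)]_\omega\rangle$, which is nonzero by (G3).
\end{proof}

\subsubsection*{A.3 Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal R$ be the set of Lemma~\ref{lem:generic}. We first prove (b). Put $K_*=\theta\alpha(k-1)/4$ and suppose that the conclusion fails. Since $\chi_{d_u+1}=0$, the exponents up to $\chi_{d_u+N+1}$ are then finite, and
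\begin{equation}\label{eq:nogap}
\chi_j-\chi_{j+1}<K_*,\qquad d_u+1\le j\le d_u+N .
\end{equation}

\paragraph{Step 0: Coding the latent model.}
Identify $\mu$ with a nonatomic ergodic measure on $\Sigma$, and let $\phi_t$ be the local flow of $g$. If $g\circ\cE$ vanished almost everywhere, $\cE$ would be constant almost everywhere by ergodicity. So $g(\cE\Psi(x_*))\ne0$ for some $x_*\in\operatorname{supp}\mu$. Choose a hyperplane $X'\subset\R^N$ through this point and transverse to $g$. For $x$ in a small neighborhood $U$ of $x_*$ define
\[
\Psi'(x)=\phi_{s(x)}(\cE\Psi(x))\in X',
\]
where $s(x)$ is a small $C^k$ function of $\cE\Psi(x)$.

On any subsystem contained in $U$, the latent flow takes $\Psi'(x)$ to $\Psi'(\sigma x)$ in the time $\tau+s\circ\sigma-s$. By the implicit function theorem and compactness, these transitions are given by finitely many $C^k$ Poincar\'e maps. They form a coded system of class $C^k$ and rate $\theta\alpha$ in dimension $N-1$. We mark its objects by primes. The return times differ by a coboundary, so
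\begin{equation}\label{eq:periods}
T'(q)=T(q)\qquad\text{for every word }q .
\end{equation}

\paragraph{Step 1: Splitting both systems.}
Apply Lemma~\ref{lem:split} to the PDE, $\mu$ and $U$, with $b_1,\dots,b_r$ the distinct nonzero values among $\chi_1,\dots,\chi_{d_u+N+1}$. Let $r_0$ be the number of positive ones. By \eqref{eq:nogap}, for small $\epsilon$ we have
\begin{equation}\label{eq:chain}
-b_{r_0+1}+\epsilon<K_*,\qquad b_m-b_{m+1}+2\epsilon<K_*\quad(r_0<m<r),\qquad
\sum_{m=r_0+1}^r\dim V_m\ge N .
\end{equation}

Among the nonatomic ergodic measures of this subsystem, choose one for which the latent system has the largest number of distinct exponents. Apply Lemma~\ref{lem:split} to the latent system and this measure, and pass to the resulting subsystem. Both systems are now split. By maximality, every nonatomic ergodic measure has exactly one exponent on each nonzero latent bundle $V_a'$.

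For $r_0<m\le r$ we prove the following statement by induction.
\begin{quote}
$(\mathrm H_m)$ For every word $q$, each multiplier of the PDE belonging to $V_{r_0+1}\oplus\cdots\oplus V_m$ is a monomial in the latent multipliers of $q$, of degree bounded independently of $q$.
\end{quote}
Throughout, $w$ is any other word of the same length as $q$. By Lemma~\ref{lem:exp}, the latent double expansions have order
\[
\exp\bigl(-\lfloor k/2\rfloor\theta\alpha T(q)\bigr)\le e^{-2K_*T(q)} .
\]
They therefore determine the coefficient at $(\omega,\omega)$ whenever $|\omega|>e^{-K_*T(q)}$.

\paragraph{Step 2: The first stable bundle.}
By \eqref{eq:periods}, $\Delta(T)=\Delta(T')$. A multiplier $\nu$ belonging to $V_{r_0+1}$ satisfies $|\nu|>e^{-K_*T(q)}$ by \eqref{eq:split} and \eqref{eq:chain}. By Lemma~\ref{lem:detect}(a), the coefficient at $(\nu,\nu)$ is nonzero. Hence $\nu$ is a base of the latent expansion, and Lemma~\ref{lem:exp} gives $(\mathrm H_{r_0+1})$.

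\paragraph{Step 3: A new identity between periodic data.}
Assume $(\mathrm H_m)$ with $m<r$, and put $\ell=\ell_m-\ell_{r_0}$. We claim that there are constants $c_a$, independent of $q$, such that
\begin{equation}\label{eq:match}
\ell(q)=\sum_ac_a\ell_a'(q)\qquad\text{for every word }q .
\end{equation}
Let $\psi$ and $\psi_a'$ be H\"older functions with Birkhoff sums $\ell$ and $\ell_a'$. By $(\mathrm H_m)$, the number $\ell(q)$ is an integer combination, with uniformly bounded coefficients, of the numbers $\log|\nu'|$, where $\nu'$ runs over the latent multipliers of $q$.

Periodic measures and nonatomic ergodic measures are both dense among the invariant probability measures of the shift \cite{Sigmund}. Let $\mu'$ be nonatomic and ergodic, and let the periodic measures of words $q_n$ converge to it. On $V_a'$, the largest exponent is upper semicontinuous in the measure and the smallest is lower semicontinuous. The two agree at $\mu'$. Hence, for every multiplier $\nu'$ belonging to $V_a'$,
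\[
\frac{\log|\nu'(q_n)|}{|q_n|}\longrightarrow\frac1{\dim V_a'}\int(\psi_a'-\psi_{a-1}')\,d\mu',\qquad \psi_0':=0 .
\]
Passing to a subsequence on which the integer coefficients are constant, we obtain
\[
\int\Bigl(\psi-\sum_ac_a\psi_a'\Bigr)d\mu'=0
\]
for some vector $c$ in a finite set that does not depend on $\mu'$.

For each $c$ this equation defines a closed affine subset of the invariant measures. Finitely many of these subsets cover a dense set, so they cover all invariant measures. A convex set is not a finite union of proper affine sections. Thus a single $c$ works for every invariant measure, and periodic measures give \eqref{eq:match}.

\paragraph{Step 4: The next stable bundle.}
By \eqref{eq:match}, $\Delta(\ell)=\sum_ac_a\Delta(\ell_a')$. Let $\nu_i$ belong to $V_m$ and $\nu_j$ to $V_{m+1}$, and put $\omega=\nu_j/\nu_i$. By \eqref{eq:split} and \eqref{eq:chain}, $|\omega|>e^{-K_*T(q)}$. By Lemma~\ref{lem:detect}(b), the coefficient of $\Delta(\ell)$ at $(\omega,\omega)$ is nonzero. So $\omega$ is a base of some $\Delta(\ell_a')$, and by Lemma~\ref{lem:exp} it is a latent monomial of bounded degree. By $(\mathrm H_m)$, so is $\nu_j=\omega\nu_i$. This proves $(\mathrm H_{m+1})$.

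\paragraph{Step 5: Counting the multipliers.}
Fix a word $q$. By $(\mathrm H_r)$ and \eqref{eq:chain}, at least $N$ multipliers of the PDE lie in the multiplicative group generated by the $N-1$ latent multipliers. That group has rank at most $N-1$, which contradicts (G1). This proves (b).

For (a), suppose that $g$ is $C^\infty$ and $\cE$ is not constant. Take an ergodic measure $\mu$ of full support. Carry out Steps 0 and 1, keeping only the positive exponents of the PDE as $b_1,\dots,b_r$, so that \eqref{eq:nogap} is not needed. Fix a word $q$. The latent expansions now hold to every order. As in Step 2, every stable multiplier of the PDE lies in the group generated by the $N-1$ latent multipliers. By (G1) there are infinitely many of them and they are independent, a contradiction.
\end{proof}

\subsection*{B. Construction of the Smooth Latent Model}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
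For an interval $I$, let $Y_b(I)$ be the space of continuous $w:I\to H$ with finite norm $\|w\|_b=\sup_Ie^{bt}\|w(t)\|$. All $b\in[\beta-(k+2)\kappa,\beta]$ give the same $P$ and $K$. Let $\vartheta<1$ bound the left side of \eqref{eq:sep} on this interval. We identify $PH$ with $\R^N$.

\paragraph{Step 1: The encoder.}
Write $\tilde u\sim u$ if $w(t)=S(t)\tilde u-S(t)u$ belongs to $Y_\beta([0,\infty))$. This is an equivalence relation preserved by $S(t)$. By variation of constants, the points $\tilde u\in PH$ with $\tilde u\sim u$ correspond to the solutions in $Y_\beta$ of
\[
w(t)=-e^{-tA}Qu+\int_0^\infty K(t-s)\bigl[f(S(s)u+w(s))-f(S(s)u)\bigr]ds .
\]
The right side is a $\vartheta$-contraction. So there is exactly one such point, $\cE(u)=u+w(0)$.

\paragraph{Step 2: Smoothness of the encoder.}
Let $w_i(u)$ be the Picard iterates starting from $w_0=0$. We claim that, on bounded sets of $u$ and uniformly in $i$,
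\[
\|D^jw_i(u)\|_{\beta-j\kappa}\le C_j,\qquad 0\le j\le k+2 .
\]
This is clear for $j=0$. The $j$th derivative of the bracket consists of $Df(Su+w_i)D^jw_i$ and two kinds of other terms. The first kind has a factor $D^lf(Su+w_i)-D^lf(Su)$, which is $O(\|w_i(s)\|)$. The second kind has a factor $D^lw_i$ with $1\le l<j$. By \eqref{eq:growth} and induction on $j$, both kinds are $O(e^{-(\beta-j\kappa)s})$. These bounds justify differentiation under the integral and give
\[
\|D^jw_{i+1}\|_{\beta-j\kappa}\le\vartheta\|D^jw_i\|_{\beta-j\kappa}+C,
\]
which proves the claim. The maps $u\mapsto w_i(u)(0)$ converge uniformly on bounded sets and are bounded in $C^{k+2}$ there. By interpolation they converge in $C^{k+1}$, so $\cE$ is $C^{k+1}$.

\paragraph{Step 3: The decoder.}
For each $u$ there is a unique solution $v_u$ on $\R$ with $v_u(0)\sim u$ and $v_u(t)=O(e^{-\beta t})$ as $t\to-\infty$. To see this, take a smooth $Z$ with $Z=0$ for $t\le0$ and $Z=1$ for $t\ge1$, and write $v_u=ZSu+w$. The requirements become
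\[
w=K*\bigl[f(ZSu+w)-Zf(Su)-Z'Su\bigr],\qquad w\in Y_\beta(\R).
\]
This is a contraction in both $Y_\beta(\R)$ and $Y_{\beta-\kappa}(\R)$, with the same Picard iterates. For fixed $w\in Y_\beta$, replacing $u$ by $\tilde u$ changes the bracket only for $t\ge0$, and by at most $Ce^{-(\beta-\kappa)t}\|u-\tilde u\|$. Hence $v_u(t)$ is locally Lipschitz in $u$ for each $t$.

By uniqueness, $v_u$ depends only on the class of $u$, and $v_{v_u(t)}=v_u(t+\cdot)$. For $h\in PH$ put
\[
\cD(h)=v_h(0),\qquad \phi_t(h)=\cE(v_h(t)),\quad t\in\R .
\]
Then $\phi_t$ is a group of locally Lipschitz maps, and $\cE\circ\cD=\mathrm{id}$. For $t\ge0$ we have $\phi_t\circ\cE=\cE\circ S(t)$ and $\cD(\phi_t(\cE(u)))=v_u(t)$. This gives the two displayed assertions of the theorem. If $u\in\mathcal A$, then $v_u$ is the bounded complete orbit through $u$, so $\cD(\cE(u))=u$.

\paragraph{Step 4: Smoothness of the vector field.}
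For $t>0$, the map $\phi_t(h)=\cE(S(t)h)$ is jointly $C^{k+1}$. The map $\phi_1$ has a locally Lipschitz inverse, so it is a $C^{k+1}$ diffeomorphism. Thus $\phi_t=\phi_1^{-1}\circ\phi_{1+t}$ is jointly $C^{k+1}$ near $t=0$, and its generator $g=\partial_t\phi_t|_{t=0}$ is $C^k$.
\end{proof}

\end{document}
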